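\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\FF}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\SM}{\mathcal S}
\newcommand{\KK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\def\cod{\stackrel{\mathcal D}{\longrightarrow}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\large\bf A Short Proof and a Correction of the CUSUM Limit Theorem\\
for Correlations in Non-stationary Time Series}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Dette, Wu and Zhou proposed a CUSUM statistic for testing whether the autocorrelations of a piecewise locally stationary series are constant, with mean and variance estimated by local linear fits. We derive its null limit by a short argument based on summation by parts, Fourier inversion and a martingale inequality. The limit agrees with the one they state when the tested correlations vanish. In general their statement needs a correction, because the variance estimate contributes a first order term; a Gaussian moving average is a counterexample. The proof works under their moment, dependence, smoothness and bandwidth conditions, for a non-degenerate kernel and a variance bounded away from zero. If the variance jumps, we impose a growth condition on the window that locates the jump, a point their statement leaves open.
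\end{abstract}

\noindent{\it Key words:} change point analysis, piecewise locally stationary process, local linear estimation, Bartlett's formula.

\section{Introduction}

Cumulative sums have been a basic tool for detecting structural breaks since Page (1954). For second order characteristics, the classical theory keeps the other features of the series essentially fixed; see Aue et al.\ (2009) for covariances and Wied et al.\ (2012) for correlations. Zhou (2013) studied the CUSUM test for the mean when the errors may change both smoothly and abruptly. In that framework Dette, Wu and Zhou (2019), henceforth DWZ, proposed a test for constant autocorrelations which allows for a time-varying mean and variance. An earlier version is Dette et al.\ (2015). Their statistic $\hat T_n$ accumulates lagged products of nonparametric residuals, divided by a nonparametric variance estimate. Their main result, Theorem 3.1, concerns its null distribution.\footnote{All references to DWZ are to the main text of arXiv:1801.10478. We have not examined the online supplement, which contains their proofs, or the journal text.}

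There are three difficulties. The fits converge more slowly than $n^{-1/2}$. They are computed from the same observations as the products they standardize. Finally, the variance is fitted separately on the two sides of an estimated break, which need not converge if there is no break.

The purpose of this paper is to give a short and complete derivation of the limit. It turns out that the theorem of DWZ cannot be proved exactly as printed. They assert that both fits are asymptotically negligible. This holds for the mean. The variance fit, however, replaces the standardized product $e_ie_{i+k}/\sigma^2(t_i)$ of the errors by
\[
\rho_k+\frac{e_ie_{i+k}-\rho_ke_i^2}{\sigma^2(t_i)},
\]
where $\rho_k$ is the lag-$k$ correlation under the null hypothesis. We prove the theorem for the same statistic and for all values of $\rho_k$, with the covariance corrected accordingly. The assumptions are those of DWZ or weaker, except that three implicit requirements are made explicit (Remark \ref{rem:cond}).

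The form of the correction is familiar. For stationary linear processes it leads to the formula of Bartlett (1946). Demetrescu and Wied (2019) observed that adjusting for variance breaks affects the limit of tests for constant correlation. The closest result is Theorem 3.2 of Mies (2023), who obtains the local delta method covariance for general smooth functions of moments of a non-stationary series. He uses a different, linearized statistic with a delayed one-sided pilot estimate, which is nearly independent of the current observation. His theorem therefore does not cover $\hat T_n$.

Our proof measures a sequence by its largest sum over an interval, and rests on two observations about a local linear smoother. First, smoothing changes such a sum only through end effects. This produces the correction. Second, after the kernel is written as a Fourier integral, a sum of noise times smoothed noise factorizes into two linear sums, to which the Cauchy--Schwarz inequality applies. The use of Fourier inversion for uniform bounds on kernel estimates goes back to Parzen (1962). Both observations hold path by path, so the boundaries and the random break need no separate stochastic analysis. We use no strong approximation, no limit theory for quadratic forms, and no lemma of DWZ.

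Section \ref{sec2} describes the model. Section \ref{sec3} contains the results and the counterexample. The proofs are in Appendix \ref{appA}, and the auxiliary lemmas are proved in Appendix \ref{appB}. The bootstrap and the tests for relevant changes in DWZ are not treated here.

\section{Piecewise locally stationary processes}\label{sec2}

We write $|\cdot|$ for the Euclidean norm and $\|F\|_p=(\E|F|^p)^{1/p}$. Constants $C$ do not depend on $n$, and $n$ is taken sufficiently large. Let $\{\varepsilon_i\}_{i\in\Z}$ be i.i.d.\ and $\FF_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$. If $F$ is a function of these innovations, then $F^{[j]}$ is obtained by replacing $\varepsilon_j$ with an independent copy. The observations are
\begin{equation}
Y_i=\mu(t_i)+e_i,\qquad t_i=i/n,\quad i=1,\dots,n,
\end{equation}
with errors of the type considered by Zhou (2013).

\begin{definition}
The errors are \emph{piecewise locally stationary} if there are break points $0=s_0<\dots<s_{r+1}=1$ and measurable filters $G_0,\dots,G_r$ such that $e_i=e_i(t_i)$, where $e_i(t)=G_j(t,\FF_i)$ for $t$ in the piece $(s_j,s_{j+1}]$.
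\end{definition}

Put $\sigma^2(t)=\E e_0(t)^2$. We fix $\iota\ge8$ and $\zeta\in(0,1/2]$ and assume the following.
\begin{description}
\item[(A1)] $\E e_0(t)=0$, and $\|e_0(t)-e_0(s)\|_\iota\le C|t-s|$ for $s,t$ in the same piece.
\item[(A2)] $\mu$ has a Lipschitz derivative on $[0,1]$.
\item[(A3)] $\sup_t\|e_0(t)\|_\iota<\infty$.
\item[(A4)] $\sup_t\|e_h(t)-e_h(t)^{[0]}\|_\iota\le C\chi^h$ for all $h\ge0$ and some $\chi\in(0,1)$.
\item[(V)] $\inf_t\sigma^2(t)>0$, and either (i) $\sigma^2$ has a Lipschitz derivative on $(0,1]$, or (ii) $\sigma^2$ jumps at one point $\tau\in[\zeta,1-\zeta]$ and has a Lipschitz derivative on $(0,\tau]$ and on $(\tau,1]$.
\end{description}
The quantity in (A4) is the physical dependence measure of Wu (2005).

\section{The CUSUM statistic for changes in correlations}\label{sec3}

Fix lags $1\le r_1<\dots<r_l$. The null hypothesis is
\begin{equation}\label{H0}
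H_0:\ \mathrm{Corr}(Y_i,Y_{i+k})=\rho_k\quad\text{for }1\le i\le n-k,\quad k=r_1,\dots,r_l .
\end{equation}
The local linear fit at $t_i$ to data $(x_j)_{j\in J}$, with bandwidth $b$, is the intercept $\beta_0$ given by the normal equations of
\[
\sum_{j\in J}\big(x_j-\beta_0-\beta_1(t_j-t_i)\big)^2K\big((t_j-t_i)/b\big).
\]
For the kernel we assume the following.
\begin{description}
\item[(K)] $K$ is symmetric, of bounded variation and supported on $[-1,1]$, with $\int K=1$. The matrices $\Gamma(x)=\int_{-x}^1(1,z)^T(1,z)K(z)\,dz$, $0\le x\le1$, are invertible.
\end{description}
Invertibility is automatic if $K\ge0$.

Let $\hat\mu$ be the fit to $Y_1,\dots,Y_n$ with bandwidth $b_n$, and let $\hat e_i=Y_i-\hat\mu(t_i)$. Outside $\{1,\dots,n\}$ put $e_i=\hat e_i=0$. For a window length $L=L_n$, let $\hat k$ maximize $|\mathcal M(i)|$ over $\lfloor n\zeta\rfloor\le i\le n-\lfloor n\zeta\rfloor+1$, where
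\[
\mathcal M(i)=\frac1L\sum_{j=1}^{L-1}\big(\hat e_{i-j}^2-\hat e_{i+j}^2\big).
\]
Thus $\hat k/n$ is the estimator $t_n^*$ of DWZ. Let $\hat\sigma^2(t_i)$ be the fit with bandwidth $c_n$ to $(\hat e_j^2)_{j\le\hat k}$ if $i\le\hat k$, and to $(\hat e_j^2)_{j>\hat k}$ otherwise. The statistic is
\begin{equation}
\hat T_n=\max_{1\le i\le n}\Big|\hat{\mathbf S}_i-\frac in\hat{\mathbf S}_n\Big|,\qquad
\hat{\mathbf S}_i=\big(\hat S_i^{(k)}\big)_{k=r_1,\dots,r_l},\qquad
\hat S_i^{(k)}=\sum_{j=1}^i\frac{\hat e_j\hat e_{j+k}}{\hat\sigma^2(t_j)} .
\end{equation}
The bandwidths are assumed to satisfy
\begin{equation}\label{band}
nb_n^8\to0,\qquad nc_n^4\to0,\qquad \sqrt n\,\min(b_n,c_n)/\log n\to\infty .
\end{equation}
In case (ii) of (V), and only there, we also require
\begin{equation}\label{window}
L/n\to0,\qquad L^{1+\iota/4}/n\to\infty .
\end{equation}
A crude rate for the estimated break is all that is needed.

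\begin{lemma}\label{lem:break}
Assume (A1)--(A4), (K), case (ii) of (V), \eqref{band} and \eqref{window}. Then $\hat k-\lfloor n\tau\rfloor=o_p(\sqrt n)$.
\end{lemma}

To describe the limit, define
\begin{equation}\label{Sigma}
\psi_i(t)=\Big(\frac{e_i(t)e_{i+k}(t)-\rho_ke_i(t)^2}{\sigma^2(t)}\Big)_{k=r_1,\dots,r_l},\qquad
\Sigma(t)=\sum_{j\in\Z}\mathrm{Cov}\big(\psi_j(t),\psi_0(t)\big).
\end{equation}
The long run variance $\kappa^2(t)$ of DWZ is given by the same formula without the terms $\rho_ke_i(t)^2$. Let $\mathbf U_\Sigma$ be the continuous centered Gaussian process with covariance $\int_0^{\min(s,t)}\Sigma(x)\,dx$, and put
\[
\KK(\Sigma)=\sup_{0\le t\le1}|\mathbf U_\Sigma(t)-t\mathbf U_\Sigma(1)| .
\]
The limit stated by DWZ is $\KK(\kappa^2)$.

\begin{theorem}\label{thm}
Assume (A1)--(A4), (K), (V) and \eqref{band}, and in case (ii) also \eqref{window}. Under the null hypothesis \eqref{H0}, for $k=r_1,\dots,r_l$,
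\begin{equation}\label{expansion}
\max_{1\le i\le n}\Big|\hat S_i^{(k)}-i\rho_k-\sum_{j=1}^i\frac{e_je_{j+k}-\rho_ke_j^2}{\sigma^2(t_j)}\Big|=o_p(\sqrt n),
\end{equation}
and
\begin{equation}\label{limit}
\hat T_n/\sqrt n\cod\KK(\Sigma).
\end{equation}
In particular, the limit is $\KK(\kappa^2)$ if $\rho_{r_1}=\dots=\rho_{r_l}=0$.
\end{theorem}

Under these assumptions, the conclusion printed in DWZ therefore holds exactly when $\KK(\Sigma)$ and $\KK(\kappa^2)$ have the same law. This can fail even for stationary data.

\begin{example}
Let $\mu=0$ and $e_i=(\varepsilon_i+\varepsilon_{i-1})/\sqrt2$ with standard normal innovations. Take the single lag $1$, the Epanechnikov kernel, $b_n=n^{-1/5}$ and $c_n=n^{-1/3}$. All hypotheses of Theorem 3.1 of DWZ hold, as do ours. The nonzero autocovariances are $\gamma_0=1$ and $\gamma_{\pm1}=\rho_1=1/2$. By the Gaussian fourth moment formula,
\[
\kappa^2=\sum_j(\gamma_j^2+\gamma_{j-1}\gamma_{j+1})=\tfrac74 .
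\]
Likewise $e_i^2$ has long run variance $2\sum_j\gamma_j^2=3$, and its long run covariance with $e_ie_{i+1}$ is $2\sum_j\gamma_j\gamma_{j+1}=2$. Hence
\[
\Sigma=\tfrac74-2\cdot\tfrac12\cdot2+\tfrac14\cdot3=\tfrac12 .
\]
With $B$ a Brownian bridge, the limit is $\sqrt{1/2}\,\sup|B|$ and not $\sqrt{7/4}\,\sup|B|$. A test using the $95\%$ quantile of the latter has asymptotic size below $10^{-5}$.
\end{example}

\begin{remark}\label{rem:cond}
(1) The bandwidth conditions of DWZ include $b_n^2=o(c_n)$, $c_n=o(b_n)$, $nc_n^4\to0$ and $nb_n^4c_n^{1/2}\to\infty$. These give $nb_n^8\to0$ and $nc_n^{5/2}\to\infty$, and hence \eqref{band}. Their smoothness conditions on $\mu$, $\sigma^2$ and $K$ imply ours. Their non-degeneracy condition (A5) on $\kappa^2$ is not needed.

(2) We have made three requirements explicit. Positivity of the variance is understood to include its one-sided limits. The matrices in (K) are invertible, so that the fits are well defined near end points. Finally, DWZ only say that $L$ increases with $n$. Dette et al.\ (2015, Lemma 3.1) take $L=\lfloor n^\alpha\rfloor$ with $4/\iota<\alpha<1/2$, whereas \eqref{window} allows the larger range $4/(\iota+4)<\alpha<1$.

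(3) Without a lower bound on $L$ the jump may be missed. Let the $\varepsilon_i$ be fair random signs and $e_i=\sigma(t_i)(\varepsilon_i+\varepsilon_{i-1})/\sqrt2$, so that the $e_i^2/\sigma^2(t_i)$ are i.i.d.\ uniform on $\{0,2\}$. Take $\zeta=0.2$, $\tau=0.5$, $\sigma^2=1$ on $[0.2,0.3]$, $\sigma^2\le1/2$ on $[0.4,0.6]$, and $L=\lfloor\log\log n\rfloor$. With probability tending to one, $L$ twos are followed by $L$ zeros somewhere in $[0.2n,0.3n]$. By Lemma \ref{lem:res}, $|\mathcal M|=2+o_p(1)$ at that place, while $|\mathcal M|\le1+o_p(1)$ throughout $[0.45n,0.55n]$. So $\hat k/n$ is inconsistent.
\end{remark}

\appendix
\section{Proofs of the main results}\label{appA}

Sequences $x=(x_i)_{i=1}^n$ are extended by zero to $\Z$, and are multiplied and divided coordinatewise. With $I$ ranging over intervals of integers, put
\[
\omega(x)=\max_I\Big|\sum_{i\in I}x_i\Big|,\qquad
\omega_N(x)=\max_{\#I\le N}\Big|\sum_{i\in I}x_i\Big|,\qquad
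V(a)=\sum_{i\in\Z}|a_{i+1}-a_i| .
\]
Substituting $a_i=\sum_{j\ge i}(a_j-a_{j+1})$ gives the summation by parts inequality
\begin{equation}\label{abel}
\omega(ax)\le V(a)\,\omega(x).
\end{equation}
Write $x\approx x'$ if $\omega(x-x')=o_p(\sqrt n)$. By \eqref{abel}, this relation may be multiplied by any sequence $a$ with $V(a)\le C$. By (V), this applies to every fixed power of $v=(\sigma^2(t_i))_{i=1}^n$.

For fixed $k\ge0$ let
\[
X_i^{(k)}=e_ie_{i+k}-\E e_ie_{i+k},\qquad R_i^{(k)}=\hat e_i\hat e_{i+k}-e_ie_{i+k},\qquad Z=X^{(0)} .
\]
Then $\hat e^2=v+y$ with $y=Z+R^{(0)}$. Finally, let $\eta=b_n^2+(n\min(b_n,c_n))^{-1/2}$. By \eqref{band},
\begin{equation}\label{small}
n\eta^2+nc_n^2+\frac{\log n}{\min(b_n,c_n)}=o(\sqrt n).
\end{equation}
The lemmas of Appendix \ref{appB} use this notation, but do not depend on the two proofs that follow.

\subsection{Proof of Lemma \ref{lem:break}}

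Put $k_0=\lfloor n\tau\rfloor$, $m_i=\min(|i-k_0|,L)$ and $M_x(i)=\sum_{j=1}^{L-1}(x_{i-j}-x_{i+j})$, for $i$ in the search range. This range contains $k_0$, and $\hat k$ maximizes $|M_v+M_y|$ on it.

Write $v_i=f_i+\Delta\one(i>k_0)$, where $\Delta\ne0$ is the jump and $f$ has increments $O(1/n)$ on $\{1,\dots,n\}$. Then
\[
M_v(i)=-\Delta(L-m_i)+M_f(i)+O(1),
\]
with $M_f(i)=O(L^2/n)$ and $M_f(i)-M_f(k_0)=O(m_iL/n)$. It follows that $|M_v(k_0)|/L\to|\Delta|$ and
\[
M_v(i)=(1-m_i/L)M_v(k_0)+O(1+m_iL/n).
\]
Hence $|M_v(k_0)|-|M_v(i)|\ge|\Delta|m_i/2-C$, and the maximizing property gives
\begin{equation}\label{basic}
|\Delta|\,m_{\hat k}/2\le C+|M_y(\hat k)|+|M_y(k_0)| .
\end{equation}

By Lemma \ref{lem:max} and \eqref{window}, $\omega_L(Z)=O_p((n/L)^{2/\iota}L^{1/2})=o_p(L)$. With $d=e-\hat e$ we have $|R_i^{(0)}|\le|d_i|(1+v_i+Z_i)+d_i^2$, and $\max_i|d_i|=o_p(1)$ by Lemma \ref{lem:res}. Thus $\omega_L(y)=o_p(L)$, and \eqref{basic} shows that $|\hat k-k_0|<L$ with probability tending to one. On that event $m_{\hat k}=|\hat k-k_0|$. By the same two lemmas, the right side of \eqref{basic} is then at most
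\[
C+4\omega\big(Z\one_{[k_0-2L,k_0+2L]}\big)+4\omega(R^{(0)})=O_p(\sqrt L)+o_p(\sqrt n)=o_p(\sqrt n).
\]
This proves the lemma.\qed

\subsection{Proof of Theorem \ref{thm}}

Let $N=nc_n$, and let $A$ be the linear map that sends a sequence to its local linear fit with bandwidth $c_n$ and cut at $\hat k$. The variance estimate is $\hat v=A(v+y)$, and its error is
\begin{equation}\label{u}
u=\hat v-v=AZ+AR^{(0)}+(Av-v).
\end{equation}

\paragraph{Step 1: the bias.}
We claim that there are deterministic numbers $\lambda_i\le C$ with
\begin{equation}\label{bias}
|(Av-v)_i|\le\lambda_i,\qquad \sum_i\lambda_i=o(\sqrt n),\qquad \min_i(Av)_i\ge\inf_t\sigma^2(t)-o(1).
\end{equation}
In case (i), Lemma \ref{lem:smooth}(a) gives this with $\lambda_i=Cc_n^2$, whatever $\hat k$ is.

In case (ii), Lemma \ref{lem:break} provides a deterministic $1\le D=o(\sqrt n)$ such that $|\hat k-k_0|\le D$ with probability tending to one. We may redefine $\hat k=k_0$ on the complementary event. Extend both branches of $\sigma^2$ past $\tau$ by their tangent lines. Let $\tilde v$ follow the left branch for $i\le\hat k$ and the right branch for $i>\hat k$. Then $\tilde v_i\ge\inf\sigma^2-CD/n$, and $|(A\tilde v-\tilde v)_i|\le Cc_n^2$ by Lemma \ref{lem:smooth}(a). The sequence $v-\tilde v$ is bounded and vanishes for $|i-k_0|>D$. Since $D=o(N)$, the sequence $A(v-\tilde v)$ is $O(D/N)=o(1)$ and vanishes for $|i-k_0|>2N$. So \eqref{bias} holds with
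\[
\lambda_i=C\Big\{c_n^2+\frac DN\one(|i-k_0|\le2N)+\one(|i-k_0|\le D)\Big\}.
\]

\paragraph{Step 2: the variance error.}
Fix a lag $k$ and write $X=X^{(k)}$. We have $\omega(Z)=O_p(\sqrt n)$ and $\omega_N(Z)=O_p(c_n^{1/4}\sqrt n)$ by Lemma \ref{lem:max}. Also $R^{(0)}\approx0$ and $\|R_i^{(0)}\|_4\le C\eta$ by Lemma \ref{lem:res}. Apply Lemma \ref{lem:smooth} to the terms of \eqref{u}, using part (b) for the first two lines below, (c) for the third and (d) for the fourth. In view of \eqref{small} and \eqref{bias},
\begin{align}
\max_i|\hat v_i-(Av)_i|&\le C\omega(y)/N=o_p(1),\label{u1}\\
\omega(u-Z)&\le C\omega_N(Z)+C\omega(R^{(0)})+\sum_i\lambda_i=o_p(\sqrt n),\label{u2}\\
\sum_i\|u_i\|_4^2&\le C\Big(n\eta^2+\sum_i\lambda_i\Big)=o(\sqrt n),\label{u3}\\
\E\,\omega(Xu)&\le C\Big(\frac{\log n}{c_n}+n\eta^2+\sum_i\lambda_i\Big)=o(\sqrt n).\label{u4}
\end{align}
By \eqref{bias} and \eqref{u1}, $\min_i\hat v_i\ge\frac12\inf\sigma^2$ with probability tending to one.

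\paragraph{Step 3: linearization.}
Write $\rho=\rho_k$, $R=R^{(k)}$ and $Q_i=\hat e_i\hat e_{i+k}$. Under $H_0$,
\[
Q=\rho v+X+R+q,\qquad q_i=\rho\sqrt{v_i}\,(\sqrt{v_{i+k}}-\sqrt{v_i}),\qquad \sum_i|q_i|\le C .
\]
Consider the three terms in the identity
\[
\frac Q{\hat v}=\frac Qv-\frac{Qu}{v^2}+\frac{Qu^2}{v^2\hat v}.
\]
For the first, Lemma \ref{lem:res} gives $Q/v\approx\rho+X/v$.

For the second, $\rho vu\approx\rho vZ$ by \eqref{u2} and $Xu\approx0$ by \eqref{u4}. Moreover, by \eqref{u3},
\[
\E\sum_i|(R_i+q_i)u_i|\le C(n\eta^2+1)^{1/2}\Big(\sum_i\|u_i\|_4^2\Big)^{1/2}=o(\sqrt n).
\]
Thus $Qu/v^2\approx\rho Z/v$.

The third term is $\approx0$, by the lower bound on $\hat v$ and because $\E\sum_i|Q_i|u_i^2\le\sum_i\|Q_i\|_2\|u_i\|_4^2=o(\sqrt n)$. Altogether,
\begin{equation}\label{lin}
Q/\hat v\approx\rho+(X-\rho Z)/v .
\end{equation}
Since $X_i-\rho Z_i=e_ie_{i+k}-\rho e_i^2-q_i$, this proves \eqref{expansion}.

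The constants $\rho_k$ cancel in $\hat T_n$. Hence \eqref{lin} gives
\[
\hat T_n/\sqrt n=\sup_{0\le t\le1}|\mathbf U_n(t)-t\mathbf U_n(1)|+o_p(1),
\]
where $\mathbf U_n$ is the polygonal process of Lemma \ref{lem:fclt}. That lemma and the continuous mapping theorem yield \eqref{limit}.\qed

\section{Technical lemmas}\label{appB}

Throughout, (A1)--(A4), (K), (V) and \eqref{band} are in force. Let $\PP_j=\E(\cdot\mid\FF_j)-\E(\cdot\mid\FF_{j-1})$. For an array $X=(X_i)_{i=1}^n$ of centered functions of the innovations, write $X\in\SM_p$ if
\[
\|\PP_{i-h}X_i\|_p\le C\chi^{|h|}\qquad\text{for all }n,\ i\text{ and }h\in\Z .
\]
The first lemma is the standard projection argument; compare Wu (2007).

\begin{lemma}\label{lem:max}
For fixed $k\ge0$, $(e_{i\pm k})_{i=1}^n\in\SM_\iota$ and $X^{(k)}\in\SM_{\iota/2}$. If $X\in\SM_p$ with $p\ge2$, then for deterministic complex $a_i$ and $1\le N\le n$,
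\begin{align}
\|\omega(aX)\|_p&\le C\sum_{h\in\Z}\Big(\sum_i|a_i|^2\|\PP_{i-h}X_i\|_p^2\Big)^{1/2}\le C\Big(\sum_i|a_i|^2\Big)^{1/2},\label{max}\\
\|\omega_N(X)\|_p&\le C(n/N)^{1/p}N^{1/2}.\label{mod}
\end{align}
\end{lemma}

\begin{proof}
Since $\PP_jF=\E(F-F^{[j]}\mid\FF_j)$, we have $\|\PP_jF\|_p\le\|F-F^{[j]}\|_p$. The first assertion follows from (A3), (A4) and H\"older's inequality.

Next, $X_i=\sum_h\PP_{i-h}X_i$, and for each $h$ the variables $D_i=a_i\PP_{i-h}X_i$ are martingale differences. The inequalities of Doob and Burkholder give
\[
\Big\|\max_m\Big|\sum_{i\le m}D_i\Big|\Big\|_p\le C_p\Big(\sum_i\|D_i\|_p^2\Big)^{1/2}.
\]
Summing over $h$ proves \eqref{max}.

For \eqref{mod}, cover $\{1,\dots,n\}$ by at most $2n/N$ consecutive blocks $J$ of length $\lceil N\rceil$. An interval with at most $N$ points meets at most two blocks. Hence $\omega_N(X)^p\le2^p\sum_J\omega(X\one_J)^p$, and \eqref{max} applies.
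\end{proof}

The next lemma contains the two observations described in the introduction.

\begin{lemma}\label{lem:smooth}
Let $N\to\infty$ and $N=o(n)$. Let $\{1,\dots,n\}$ be either a single segment, or cut at an arbitrary random point into two segments of length at least $\zeta n/2$. Let $(Ax)_i=\sum_jw_{ij}x_j$ be the local linear fit at $t_i$, with bandwidth $N/n$, from the segment containing $i$.
\begin{itemize}
\item[(a)] $|w_{ij}|\le CN^{-1}\one(|j-i|\le N)$. If $x_j=f(t_j)$ on the segment containing $i$, for a fixed $f$ with Lipschitz derivative, then $|(Ax-x)_i|\le C(N/n)^2$.
\item[(b)] For every $x$, $|(Ax)_i|\le CN^{-1}\omega(x\one_{[i-N,i+N]})$ and $\omega(Ax-x)\le C\omega_N(x)$.
\item[(c)] If $p\ge2$, $Z\in\SM_p$ and $R$ is any random sequence, then
\[
\|(AZ)_i\|_p\le CN^{-1/2},\qquad \|(AR)_i\|_p\le C\max_j\|R_j\|_p .
\]
\item[(d)] If $X,Z\in\SM_2$ and $R$ is any random sequence, then
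\[
\E\,\omega(X\cdot AZ)\le\frac{Cn\log N}{N},\qquad \E\,\omega(X\cdot AR)\le\frac{Cn}{\sqrt N}\max_j\|R_j\|_2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $g_\nu(m)=N^{-1}(m/N)^\nu K(m/N)$ for $\nu=0,1,2$, so that $V(g_\nu)\le C/N$. For $i$ in a segment $J$, the normal equations give
\begin{equation}\label{weights}
w_{ij}=\{\alpha_{0,i}\,g_0(j-i)+\alpha_{1,i}\,g_1(j-i)\}\one(j\in J),
\end{equation}
where $(\alpha_{0,i},\alpha_{1,i})$ is the first row of the inverse of $\Gamma_i=\big(\sum_{j\in J}g_{\nu+\nu'}(j-i)\big)_{\nu,\nu'=0,1}$.

The window around $i$ passes at most one end of $J$. So, up to the sign of its off-diagonal entries, $\Gamma_i$ is a Riemann sum within $O(1/N)$ of some $\Gamma(x)$. By (K) and compactness, $\Gamma_i^{-1}$ is uniformly bounded. Within $J$, the difference $\Gamma_{i+1}-\Gamma_i$ is $O(1/N)$, and it vanishes unless $i$ is within $N$ of an end of $J$. Therefore
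\begin{equation}\label{var}
V(\alpha_\nu\one_J)\le C,\qquad V(w_{i\,\cdot})\le C/N,
\end{equation}
with deterministic constants that do not depend on the cut.

(a) The bound on $w_{ij}$ follows from \eqref{weights}. The fit reproduces linear functions, so Taylor's formula gives the second claim.

(b) The first bound follows from \eqref{abel} and \eqref{var}, and implies $|(Ax)_i|\le C\omega_N(x)/N$. Given an interval $I$, remove the indices within $N$ of an end of a segment. They form at most four intervals of length $O(N)$, and so contribute $O(\omega_N(x))$ to $\sum_{i\in I}(Ax-x)_i$. At most two intervals $I'$ remain. On these, $(Ax)_i=\sum_{|h|\le N}w_hx_{i+h}$ with weights independent of $i$, where $\sum_h w_h=1$ and $\sum_h|w_h|\le C$. It remains to note that $|\sum_{i\in I'}(x_{i+h}-x_i)|\le2\omega_N(x)$, by telescoping.

(c) Combine (b) with \eqref{max} for $Z$. For $R$, use (a) and Minkowski's inequality.

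(d) By \eqref{abel}, \eqref{weights} and \eqref{var}, for every real sequence $x$,
\[
\omega(X\cdot Ax)\le C\sum_{g\in\{g_0,g_1\}}\max_{I,J}|H_{I,J}|,\qquad
H_{I,J}=\sum_{i\in I}\sum_{j\in J}X_i\,g(j-i)\,x_j .
\]
The maximum is over all pairs of intervals, so the cut no longer appears. Let $\hat g(\theta)=\sum_mg(m)\exp(-2\pi\ii m\theta)$ for $|\theta|\le1/2$. We have $\sum_m|g(m)|\le C$ and $|1-\exp(-2\pi\ii\theta)|\,|\hat g(\theta)|\le V(g)$. Hence $|\hat g(\theta)|\le C\min\{1,(N|\theta|)^{-1}\}$, and
\[
\int|\hat g|\le\frac{C\log N}N,\qquad \int|\hat g|^2\le\frac CN ,
\]
where integrals are over $[-1/2,1/2]$. Fourier inversion separates the two indices:
\[
H_{I,J}=\int\hat g(\theta)\Big(\sum_{i\in I}X_i\exp(-2\pi\ii i\theta)\Big)\Big(\sum_{j\in J}x_j\exp(2\pi\ii j\theta)\Big)d\theta .
\]
Put $x^*(\theta)=\omega\big((x_j\exp(2\pi\ii j\theta))_j\big)$. By \eqref{max}, $\|X^*(\theta)\|_2+\|Z^*(\theta)\|_2\le C\sqrt n$ for every $\theta$. For $x=Z$ we get
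\[
\E\max_{I,J}|H_{I,J}|\le\int|\hat g(\theta)|\,\|X^*(\theta)\|_2\|Z^*(\theta)\|_2\,d\theta\le\frac{Cn\log N}N .
\]
For $x=R$, the Cauchy--Schwarz inequality and Parseval's identity give
\[
\max_{I,J}|H_{I,J}|\le\Big(\int|\hat g|^2(X^*)^2\Big)^{1/2}\Big(\sum_jR_j^2\Big)^{1/2}.
\]
The expectation of the right side is at most $C(n/N)^{1/2}\,n^{1/2}\max_j\|R_j\|_2$.
\end{proof}

The negligibility of the mean estimate is a direct consequence.

\begin{lemma}\label{lem:res}
We have $\max_i|e_i-\hat e_i|=o_p(1)$. For fixed $k\ge0$, $\max_i\|R_i^{(k)}\|_4\le C\eta$ and $R^{(k)}\approx0$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:smooth} with $N=nb_n$ and no cut. By (a), $d=e-\hat e=Ae+a$, where $a$ is deterministic and $|a_i|\le Cb_n^2$. By (b), $\max_i|d_i|\le C\omega(e)/N+Cb_n^2=o_p(1)$. By (c), $\|d_i\|_8\le C\eta$. Since
\[
R_i^{(k)}=d_id_{i+k}-e_{i+k}d_i-e_id_{i+k},
\]
H\"older's inequality gives the moment bound. Up to a shift of the index, each of the last two terms is $X\cdot Ae+Xa$ with $X=(e_{i\pm k})_i\in\SM_2$. So (d), \eqref{max} and \eqref{small} yield
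\[
\E\,\omega(R^{(k)})\le C\big(n\eta^2+b_n^{-1}\log n+\sqrt n\,b_n^2\big)=o(\sqrt n).\qedhere
\]
\end{proof}

Invariance principles like the next one are known; see Zhou (2013) and Mies (2023, Theorem 2.1). For completeness we include the usual proof by $m$-dependent approximation. It uses the theorem of Hoeffding and Robbins (1948): for a centered stationary $m$-dependent sequence of random vectors with finite third moments, $n^{-1/2}$ times the sum of the first $n$ terms converges to the centered normal law with the long run covariance.

\begin{lemma}\label{lem:fclt}
Let $\xi_i=\big((X_i^{(k)}-\rho_kX_i^{(0)})/v_i\big)_{k=r_1,\dots,r_l}$, and let $\mathbf U_n$ interpolate the values $\mathbf U_n(i/n)=n^{-1/2}\sum_{j=1}^i\xi_j$ linearly. Then $\mathbf U_n$ converges weakly to $\mathbf U_\Sigma$ in $C([0,1],\mathbb R^l)$.
\end{lemma}

\begin{proof}
The coordinates of $\xi$ belong to $\SM_4$. By \eqref{mod}, $\|\omega_{\delta n}(\xi)\|_4\le C\delta^{1/4}\sqrt n$ for $1/n\le\delta\le1$, so $\mathbf U_n$ is tight. It remains to identify the finite-dimensional limits.

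For $m\ge r_l$, divide $(0,1]$ into $m$ equal cells. Put $\bar\psi_i=\psi_i-\E\psi_i$ and
\[
\psi_i^m(t)=\E\big(\bar\psi_i(\lceil mt\rceil/m)\mid\varepsilon_{i-m},\dots,\varepsilon_{i+m}\big),\qquad \xi_i^m=\psi_i^m(t_i).
\]
For $F=\bar\psi_i(t)$ we have $\|F-F^{[j]}\|_4\le C\chi^{|i-j|}$, as in Lemma \ref{lem:max}. By independence, the conditional expectation above commutes with every $\PP_j$. So $\xi^m$, $\psi^m(t)$ and $\bar\psi(t)$ belong to $\SM_4$, uniformly in $m$ and $t$. Adding the omitted innovations to the conditioning one at a time gives
\[
\|F-\E(F\mid\varepsilon_{i-m},\dots,\varepsilon_{i+m})\|_2\le\sum_{j<i-m}\|F-F^{[j]}\|_2\le C\chi^m .
\]
Together with (A1), this shows for $n\ge m$ that $\|\xi_i-\xi_i^m\|_2\le C/m$, except for the $O(n/m)$ indices with $t_i$ within $1/m+r_l/n$ of some $s_j$. For those indices the norm is bounded. Hence $\sum_i\|\xi_i-\xi_i^m\|_2^2\le Cn/m$, and the first inequality in \eqref{max} yields
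\begin{equation}\label{approx}
\limsup_{n\to\infty}n^{-1/2}\|\omega(\xi-\xi^m)\|_2\le C\sum_h\min(\chi^{|h|},m^{-1/2})\longrightarrow0\qquad(m\to\infty).
\end{equation}

For fixed $m$, the sequence $\xi^m$ is $2m$-dependent and is stationary on each cell. Subdivide the cells at the finitely many time points under consideration, and drop the last $2m$ terms of each part. This changes the sums by $O_p(1)$ and makes the parts independent. By the Hoeffding--Robbins theorem, the finite-dimensional laws of the normalized partial sums of $\xi^m$ converge to those of $\mathbf U_{\Sigma_m}$, where $\Sigma_m(t)$ is the long run covariance of $\psi^m(t)$.

By orthogonality of the projections, the lag-$j$ covariances of $\psi^m(t)$ and $\psi(t)$ are bounded by $C\sum_h\chi^{|h|+|j-h|}$, which is summable in $j$. If $t$ is not a break point, the former converge to the latter as $m\to\infty$. Thus $\Sigma_m\to\Sigma$ boundedly almost everywhere, and the finite-dimensional laws of $\mathbf U_{\Sigma_m}$ converge to those of $\mathbf U_\Sigma$. In view of \eqref{approx}, letting first $n\to\infty$ and then $m\to\infty$ completes the proof.
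\end{proof}

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Aue, A., H\"ormann, S., Horv\'ath, L. and Reimherr, M. (2009). Break detection in the covariance structure of multivariate time series models. {\em Annals of Statistics} 37, 4046--4087.
\item Bartlett, M.~S. (1946). On the theoretical specification and sampling properties of autocorrelated time-series. {\em Supplement to the Journal of the Royal Statistical Society} 8, 27--41.
\item Demetrescu, M. and Wied, D. (2019). Testing for constant correlation of filtered series under structural change. {\em Econometrics Journal} 22, 10--33.
\item Dette, H., Wu, W. and Zhou, Z. (2015). Change point analysis of second order characteristics in non-stationary time series. arXiv:1503.08610.
\item Dette, H., Wu, W. and Zhou, Z. (2019). Change point analysis of correlation in non-stationary time series. {\em Statistica Sinica} 29, 611--643. arXiv:1801.10478.
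\item Hoeffding, W. and Robbins, H. (1948). The central limit theorem for dependent random variables. {\em Duke Mathematical Journal} 15, 773--780.
\item Mies, F. (2023). Functional estimation and change detection for nonstationary time series. {\em Journal of the American Statistical Association} 118, 1011--1022. arXiv:2212.00447.
\item Page, E.~S. (1954). Continuous inspection schemes. {\em Biometrika} 41, 100--115.
\item Parzen, E. (1962). On estimation of a probability density function and mode. {\em Annals of Mathematical Statistics} 33, 1065--1076.
\item Wied, D., Kr\"amer, W. and Dehling, H. (2012). Testing for a change in correlation at an unknown point in time using an extended functional delta method. {\em Econometric Theory} 28, 570--589.
\item Wu, W.~B. (2005). Nonlinear system theory: another look at dependence. {\em Proceedings of the National Academy of Sciences} 102, 14150--14154.
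\item Wu, W.~B. (2007). Strong invariance principles for dependent random variables. {\em Annals of Probability} 35, 2294--2320.
\item Zhou, Z. (2013). Heteroscedasticity and autocorrelation robust structural change detection. {\em Journal of the American Statistical Association} 108, 726--740.
\end{list}
\end{small}

\end{document}
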